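\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ea}{\mathbb{E}_{\mathrm{acc}}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\pis}{\pi^*}
\newcommand{\ham}{\mathcal{H}}
\newcommand{\dir}{\mathcal{E}}
\newcommand{\tran}{\mathcal{T}}
\newcommand{\prop}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\tmix}{T_{\mathrm{mix}}}
\newcommand{\trel}{T_{\mathrm{rel}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\op}[1]{\lVert#1\rVert_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
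\DeclareMathOperator{\Var}{Var}

\title{Gradient Concentration on Accepted Moves and Best-Case Runtimes
for the Metropolis-Adjusted Langevin Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the Metropolis-adjusted Langevin algorithm (MALA), equivalently
Metropolized Hamiltonian Monte Carlo with one leapfrog step, has relaxation time and
warm-start mixing time $\Omega(d^{1/3})$ on \emph{every} logconcave density on $\R^d$,
at \emph{every} step size. No smoothness or product structure is assumed. The bound is
attained, so the largest spectral gap MALA can have on a logconcave target is
$\Theta(d^{-1/3})$. Earlier lower bounds of this order concern particular targets or
scaling limits. For $L$-logsmooth logconcave targets with Fisher information matrix $J$,
we also show that step size $\eta$ has acceptance rate at most
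$\exp(-c\min(\eta^2,1/L)^3\tr J^3)$. It follows that, at stable step sizes, the Gaussian
is the easiest such target with a given covariance, up to a logarithmic factor. Our
main new tool is a gradient concentration inequality for accepted moves, in which the
step size plays the role of the smoothness parameter. The $d^{1/3}$ bound fails without
logconcavity, and it fails with two leapfrog steps.
\end{abstract}

\section{Introduction}

Logconcave sampling is a basic primitive in statistics and machine learning, and one of
the few settings in which practical Markov chain Monte Carlo methods can be analyzed
sharply. A standard method for sampling from a density proportional to $\exp(-f)$ on
$\R^d$ takes one leapfrog step of the Hamiltonian dynamics from a fresh Gaussian
velocity, and then applies a Metropolis filter. This is the Metropolis-adjusted Langevin
algorithm (MALA). Its complexity on the hardest well-conditioned targets is now
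understood up to logarithmic factors.

This paper studies its complexity on the \emph{easiest} targets. A worst-case lower bound
says little to a user with one particular density, who may hope that this density is
benign, or can be made so by tuning and preconditioning. We determine how far that hope
can go.

\subsection{Previous work}

Lee, Shen and Tian \cite{LST20} showed that $\norm{\nabla f}$ concentrates under
$\exp(-f)$ when $f$ is convex and smooth, and deduced a mixing time of
$\tilde O(\kappa d)$ for condition number $\kappa$. As evidence that the factor $\kappa$
is necessary, they examined a quadratic $f$ with $d-1$ eigenvalues equal to $\kappa$. For
step sizes $\eta>40/\sqrt\kappa$, a typical proposal is accepted with probability
$\exp(-\Omega(\eta^6\kappa^3d))$. Their calculation rests on an exact formula for the
energy error of a quadratic.

Later work looked for harder instances. Oscillatory perturbations of a Gaussian give the
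worst-case rates $\kappa\sqrt d$ from a warm start \cite{CLA21,WSC22} and $\kappa d$ from
an exponentially warm start \cite{LST21}. Randomizing the step size improves the
worst-case relaxation time to $\tilde O(\kappa\sqrt d)$ \cite{Qin26}. The smaller
exponent $1/3$ comes from the diffusion limit of Roberts and Rosenthal \cite{RR98} for
regular product targets, which extends to certain changes of measure from products
\cite{BRS09,PST12}. Nonasymptotic lower bounds with this exponent are known for Gaussian
examples \cite{CLA21,TY22}. All these lower bounds use the structure of the target to
compute the energy error.

Bounds that hold for each member of a broad class are available for the Metropolized
random walk on strongly logconcave targets \cite{ALPW22,BJ22}. For Gaussian proposals with
arbitrary mean, including MALA, Brown and Jones \cite{BJ22} bound the acceptance
probability at $x$ by $(2\pi\eta^2)^{-d/2}/\pis(x)$, where $\pis$ is the target density.
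On the standard Gaussian this gives no restriction for $\eta\le1$. To our knowledge,
nothing in the literature excludes a logconcave target on which MALA mixes in $O(1)$ steps.

\begin{question}\label{q:main}
How fast can MALA be on a logconcave target? Is any such target easier than a Gaussian?
\end{question}

\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|}
\hline
\textbf{Reference} & \textbf{Targets to which the bound applies} & \textbf{Lower bound}\\
\hline
\cite{CLA21} & the standard Gaussian & $d^{1/3}$\\
\cite{TY22} & a Gaussian example & $\kappa d^{1/3}$\\
\cite{WSC22} & a constructed example (warm start) & $\kappa\sqrt d$\\
\cite{LST21} & a constructed example (exponentially warm start) & $\kappa d$\\
\hline
Theorem~\ref{thm:main} & every logconcave target & $d^{1/3}$\\
Theorem~\ref{thm:smooth} & every $L$-logsmooth logconcave target, $\eta^2L\le4$
 & $\op{\Sigma}(\tr J^3)^{1/3}$\\
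\hline
\end{tabular}
\caption{Lower bounds on the relaxation or mixing time of MALA. Logarithmic factors are
omitted in the first four rows. Here $\Sigma$ is the covariance and $J$ the Fisher
information matrix.}
\end{table}

\subsection{Our contribution}

We answer Question~\ref{q:main} with two results. The first (Theorem~\ref{thm:main}) is
that the relaxation time, and the mixing time from $4$-warm starts, are at least
$cd^{1/3}$ for every logconcave target and every step size. Here $c$ is a universal
constant, and the potential may have kinks or take the value $+\infty$. The bound persists
under any fixed preconditioner, under independently randomized step sizes, and under the
averaging over iterations used in \cite{LST20}. A ball with soft walls attains it
(Proposition~\ref{prop:ball}), so
\[
\sup_{\pis\text{ logconcave on }\R^d}\ \sup_{\eta>0}\ (\text{spectral gap of MALA})
=\Theta(d^{-1/3}).
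\]
The barrier belongs to the algorithm. Other high-accuracy samplers have dimension
dependence $d^{1/5}$ on all well-conditioned targets \cite{CCLZ26}, so on that class their
worst case is better than the best case of MALA.

The second result accounts for anisotropy. Let $f$ be convex and $L$-smooth, and let
$J=\E_{\pis}[\nabla^2f]$. Theorem~\ref{thm:accept} bounds the stationary acceptance rate by
\[
\exp\left(-10^{-4}\min(\eta^2,1/L)^3\tr J^3\right).
\]
Thus the quantity $\eta^6\tr J^3$, which appeared in \cite{LST20} for one quadratic,
constrains the step size on every smooth logconcave target. In the stability range
$\eta^2L\le4$ of the leapfrog integrator, this gives a mixing time of at least
\[
c\op{\Sigma}(\tr J^3)^{1/3}\ \ge\ c\op{\Sigma}(\tr\Sigma^{-3})^{1/3}.
\]
The Gaussian with covariance $\Sigma$ achieves the right side up to a logarithmic factor
(Proposition~\ref{prop:gauss}). In particular, at stable step sizes, linear dependence on
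the condition number of $\Sigma$ is necessary on each instance.

\subsubsection{Gradient concentration}

The concentration inequality of \cite{LST20} controls $\nabla f$ at scale $\sqrt L$, and
says nothing when $L=\infty$. We show that the filter supplies a substitute for
smoothness. On accepted moves, the radial derivative of $f$ rarely exceeds
$(d-1)/\norm{x}$ by much more than $1/\eta$, for any convex $f$
(Theorem~\ref{thm:radial}). The reason is that the points where the excess is larger lie,
apart from a set of small measure, in a layer much thinner than $\eta$. A Gaussian
proposal seldom lands in such a layer. The resulting tail is heavy, but our argument needs
only its moment of order $2/3$.

\subsubsection{Mixing time analysis}

Our lower bounds never compute the energy error. They use two facts about the measure of
accepted moves: it is symmetric, and it is dominated by the law of a stationary proposal.
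This view of the filter is due to Billera and Diaconis \cite{BD01}, and was used for upper
bounds in \cite{CLA21}. It means that an accepted move looks like a typical proposal from
both of its ends.

\paragraph{Angles.} Consider the triangle formed by a move and the origin. The radial and
tangential parts of the two proposals give two estimates of its angle $\vartheta$ at the
origin. These are compatible only if $2(1-\cos\vartheta)$ is close to $\sin^2\vartheta$,
which forces $\vartheta=O(d^{-1/6})$.

\paragraph{Integration by parts.} If the acceptance rate is not too small, integration by
parts remains approximately valid on accepted moves, both for the target and for the
proposal. For smooth $f$ we apply it to two vector fields. One shows that the gradient
barely changes during a move, and the other shows that it must change.

\subsection{Discussion}

Section~\ref{sec:tight} shows that neither logconcavity nor the restriction to one
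leapfrog step can be removed. The anisotropic bound also needs some restriction on large
steps. For the uniform distribution on $[0,1]\times[0,R]$ with $\eta=R\ge1$, every
transition distribution dominates $c\pis/R$. The chain therefore mixes in $O(R)$ steps,
although $\Sigma$ has condition number $R^2$.

\begin{question}
Is the mixing time at least $c(\op{\Sigma}\op{\Sigma^{-1}})^{1/2}$ for all logconcave
targets and all step sizes?
\end{question}

\section{Preliminaries}

\subsection{Notation}

The letters $c,C$ denote positive universal constants, which may change between
occurrences. We write $\norm{\cdot}$ for the Euclidean norm, $\hat x=x/\norm x$, and
$t_+=\max(t,0)$. For matrices, $\op{\cdot}$ and $\norm{\cdot}_F$ are the operator and
Frobenius norms, and $\norm{A}_3=(\tr A^3)^{1/3}$ for $A\succeq0$.

Unless stated otherwise, $f:\R^d\to\R\cup\{+\infty\}$ is convex with
$0<\int e^{-f}<\infty$, and $\pis\propto e^{-f}$ has covariance $\Sigma$. The gradient
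exists $\pis$-almost everywhere, and we set it to zero elsewhere. A function is
$L$-smooth if its gradient is $L$-Lipschitz. For $L$-smooth $f\in C^2$, integration by
parts and the Cram\'er--Rao inequality give
\[
J:=\E_{\pis}[\nabla f\,\nabla f^\top]=\E_{\pis}[\nabla^2f],\qquad
\Sigma^{-1}\preceq J\preceq LI.
\]

Let $(x_k)$ be a Markov chain reversible with respect to $\pis$. For scalar or
vector-valued $F$, its Dirichlet form is $\dir(F)=\frac12\E\norm{F(x_1)-F(x_0)}^2$ with
$x_0\sim\pis$. The spectral gap is $\inf_F\dir(F)/\Var_{\pis}F$, and its reciprocal is
$\trel$. A distribution is $\beta$-warm if it is at most $\beta\pis$. We let $\tmix$ be
the least $k$ for which there is a random time $N\in\{0,\dots,k\}$, independent of the
chain, such that $x_N$ is within total variation distance $1/4$ of $\pis$ from every
$4$-warm start. This covers the last iterate, the lazy chain, and averaging over iterations.

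\subsection{Algorithm}

Let $\ham(x,v)=f(x)+\frac12\norm v^2$. We parametrize the algorithm as in \cite{LST20};
the usual Langevin step size is $\eta^2/2$.

\begin{algorithm}[H]
\caption{One iteration of MALA from $x$, with step size $\eta$}\label{alg}
\begin{algorithmic}[1]
\State Draw $v\sim\Nor(0,I)$ and set $y\gets x+\eta v-\frac{\eta^2}2\nabla f(x)$.
\State Set $u\gets\frac\eta2(\nabla f(x)+\nabla f(y))-v$ and
$\Delta\ham\gets\ham(y,u)-\ham(x,v)$.
\State Move to $y$ with probability $\min(1,e^{-\Delta\ham})$; otherwise stay at $x$.
\end{algorithmic}
\end{algorithm}

Write $\prop_x$ for the law of $y$ and $\tran_x$ for the law of the next iterate. The
vector $u$ is the velocity that proposes the reverse move:
\begin{equation}\label{eq:move}
y=x+\eta v-\tfrac{\eta^2}2\nabla f(x),\qquad x=y+\eta u-\tfrac{\eta^2}2\nabla f(y).
\end{equation}
We regard $u,v$ as functions of $(x,y)$. Exchanging $x$ and $y$ exchanges $u$ and $v$.

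Let $\Gamma$ be the law of $(x,y)$ when $x\sim\pis$ and $y\sim\prop_x$. Its density is
proportional to $e^{-\ham(x,v)}$. The \emph{measure of accepted moves} $M$ has density
$\min(\Gamma(x,y),\Gamma(y,x))$, and its total mass $\alpha>0$ is the acceptance rate. Thus
\begin{equation}\label{eq:M}
M\text{ is symmetric},\qquad M\le\Gamma,\qquad
\dir(F)=\frac12\int\norm{F(y)-F(x)}^2\,dM.
\end{equation}
In particular both marginals of $M$ are at most $\pis$. The lower bounds use only
\eqref{eq:M}, so they hold for any reversible rule for accepting these proposals.

\section{Gradient concentration on accepted moves}\label{sec:conc}

\subsection{Logconcave targets}

We first show that a Gaussian, wherever it is centered, gives little mass to a set that is
thin along rays.

\begin{lemma}\label{lem:layer}
Let $d\ge3$, and let the measurable set $A$ meet every ray from the origin in a set of
length at most $\ell$. If $y\sim\Nor(z,\eta^2I)$ for any $z$, then
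$\Pr[y\in A]\le\ell/\eta$.
\end{lemma}

\begin{proof}
By scaling, take $\eta=1$. Given $\hat y=\theta$, the radius $r=\norm y$ has a density
$p_\theta=e^{-W}$, where
\[
W(r)=\tfrac12\norm{r\theta-z}^2-(d-1)\log r+\text{const},\qquad W''(r)=1+(d-1)/r^2.
\]
Since $d\ge3$, both $p_\theta$ and $p_\theta'$ vanish at $0$ and $\infty$. Cauchy--Schwarz
and integration by parts give
\[
2\max p_\theta\le\int|p_\theta'|\le\Big(\int(W')^2p_\theta\Big)^{1/2}
=\Big(\int W''p_\theta\Big)^{1/2}.
\]
Averaging over $\theta$ yields
$\Pr[y\in A]\le\frac\ell2(1+(d-1)\E\norm y^{-2})^{1/2}$. Finally,
\[
\E\norm y^{-2}=\int_0^\infty\E e^{-s\norm y^2}ds\le\int_0^\infty(1+2s)^{-d/2}ds
=\frac1{d-2},
\]
and $(d-1)/(d-2)\le2$.
\end{proof}

Define the excess radial derivative
\[
w(x):=\ip{\nabla f(x)}{\hat x}-\frac{d-1}{\norm x}.
\]

\begin{theorem}[Gradient concentration without smoothness]\label{thm:radial}
For $d\ge3$, every convex $f$, every $\eta>0$ and every $t\ge1$,
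\[
M\big(\eta\,w(x)>t\big)=M\big(\eta\,w(y)>t\big)\le\frac{1+\log t}{t}.
\]
Consequently $\int(\eta\,w(x))_+^{2/3}\,dM\le9$.
\end{theorem}

\begin{proof}
The equality is symmetry of $M$. For a unit vector $\theta$, the function
$U_\theta(r)=f(r\theta)-(d-1)\log r$ is convex on $(0,\infty)$. Under $\pis$, the radius
given the direction $\theta$ has density proportional to $e^{-U_\theta}$. Also
$w(r\theta)=U_\theta'(r)$ wherever $f$ is differentiable.

Let $b(\theta)$ be the infimum of those $r$ at which $U_\theta$ is finite with right
derivative larger than $t/\eta$, where $\inf\emptyset=\infty$. Up to an $M$-null set,
$\eta w(y)>t$ implies $\norm y\ge b(\hat y)$. Put $\ell=\eta(\log t)/t$. By convexity,
$U_\theta(r+\ell)\ge U_\theta(r)+\log t$ for all $r>b(\theta)$. Integrating along each ray,
\[
M\big(\norm y>b(\hat y)+\ell\big)\le\pis\big(\norm y>b(\hat y)+\ell\big)\le1/t.
\]
The remaining set $A=\{b(\hat y)\le\norm y\le b(\hat y)+\ell\}$ satisfies the hypothesis of
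Lemma~\ref{lem:layer}. Hence
\[
M(y\in A)\le\Gamma(y\in A)\le\sup_x\prop_x(A)\le(\log t)/t.
\]
Adding the two bounds proves the tail estimate. The moment is then at most
$1+\frac23\int_1^\infty t^{-4/3}(1+\log t)\,dt=9$.
\end{proof}

\subsection{Logsmooth targets}

Let $K=\log(1/\alpha)$, and let $\Ea$ denote expectation under the probability measure
$M/\alpha\le e^K\Gamma$. For smooth $f$, all polynomial moments of $x,y,u,v$ are finite.
Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E_\Gamma\,e^{X}\le1\quad\Longrightarrow\quad\Ea X\le K.
\end{equation}

We need gradient concentration at a Gaussian rate, from both sides. A Gaussian upper tail
appears in \cite{Neg22}. The two-sided form follows from the Bregman transport inequality
of Bobkov and Ledoux \cite{BL00}, which has also been used to bound gradient moments in
\cite{XZ26}. We quote it from \cite[Proposition 1]{CE17}.

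\begin{theorem}[Bregman transport inequality]\label{thm:bregman}
Let $f$ be convex and smooth. For every absolutely continuous probability measure $\nu$,
the infimum over couplings of $x\sim\pis$ and $x'\sim\nu$ of
$\E[f(x')-f(x)-\ip{\nabla f(x)}{x'-x}]$ is at most $\mathrm{KL}(\nu\,\|\,\pis)$.
\end{theorem}

\begin{lemma}\label{lem:moments}
Let $f\in C^2$ be convex and $L$-smooth. For every matrix $B$ with $d$ columns,
\begin{align*}
\Big|\big(\Ea\norm{B\nabla f(x)}^2\big)^{1/2}-\big(\tr BJB^\top\big)^{1/2}\Big|
&\le\op B\sqrt{2LK},\\
\big(\Ea\norm{Bv}^2\big)^{1/2}&\le\norm B_F+\op B\sqrt{2K}.
\end{align*}
\end{lemma}

\begin{proof}
For convex $L$-smooth $f$, the cost in Theorem~\ref{thm:bregman} is at least
$\norm{\nabla f(x')-\nabla f(x)}^2/(2L)$. The law of $x$ under $M/\alpha$ is at most
$e^K\pis$, so its relative entropy is at most $K$. The first claim follows from the
triangle inequality in $L^2$. The second is the same argument for the potential
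$\frac12\norm v^2$.
\end{proof}

Our last tool is an exponential form of integration by parts. Its proof is the classical
change of variables by a perturbation of the identity, as in \cite{Ram74}.

\begin{lemma}\label{lem:ibp}
Let $\rho\propto e^{-U}$ be a probability density with $U$ $L$-smooth, and let
$V:\R^d\to\R^d$ be $C^1$ and $1$-Lipschitz. For $|t|\le1/2$,
\[
\E_\rho\exp\Big(t\big(\dv V-\ip{\nabla U}{V}\big)
-t^2\big(\tfrac L2\norm V^2+\norm{\nabla V}_F^2\big)\Big)\le1.
\]
\end{lemma}

\begin{proof}
The map $z\mapsto z+tV(z)$ is a diffeomorphism, so
$\int\rho(z+tV)\det(I+t\nabla V)\,dz=1$. Smoothness gives
$U(z+tV)\le U(z)+t\ip{\nabla U}V+\frac L2t^2\norm V^2$. For $\op B\le1/2$ and $k\ge2$ we
have $|\tr B^k|\le2^{2-k}\norm B_F^2$, so the power series of the logarithm gives
$\log\det(I+B)\ge\tr B-\norm B_F^2$. Substitute both bounds, with $B=t\nabla V$.
\end{proof}

\section{Mixing time lower bounds via symmetry}\label{sec:lower}

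The following lemma converts estimates of Dirichlet forms into lower bounds. It is proved
in Appendix~\ref{app:mixing}.

\begin{lemma}\label{lem:convert}
Consider a reversible chain with logconcave stationary density $\pis$, and let
$T=\min(\trel,\tmix)$.
\begin{enumerate}
\item If $\E_{\pis}\hat x=0$, then $T\ge c/\dir(\hat x)$.
\item If $F$ is linear and nonconstant, then $T\ge c\Var_{\pis}(F)/\dir(F)$.
\item If the stationary chain moves with probability $\alpha$, then $T\ge c/\alpha$.
\end{enumerate}
\end{lemma}

\subsection{Logconcave targets}

Let $n=d-1$. For nonzero $x,y$, let $\vartheta\in[0,\pi]$ be the angle between them, and
define
\[
Z(x,y)=\Big(\frac\eta2w(x)-\ip v{\hat x}\Big)_+
+\Big(\sqrt n-\frac{\norm y\sin\vartheta}{\eta}\Big)_+ .
\]
The first term is large when the proposal goes unusually far inward. The second is large
when its tangential part is unusually short. The next lemma is deterministic.

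\begin{lemma}\label{lem:angle}
With $Z_*=\max(Z(x,y),Z(y,x))$, we have $(1-\cos\vartheta)^{3/2}\le15Z_*/\sqrt n$.
\end{lemma}

\begin{proof}
Put $r=\norm x$, $s=\norm y$, $\delta=1-\cos\vartheta$ and $\eps=Z_*/\sqrt n$. Since
$\delta\le2$, we may assume $\eps\le1/2$. Take inner products of the two equations in
\eqref{eq:move} with $\hat x$ and $\hat y$ respectively. This gives
\[
s\cos\vartheta\ge r-\frac{\eta^2n}{2r}-\eta Z_*,\qquad
r\cos\vartheta\ge s-\frac{\eta^2n}{2s}-\eta Z_*.
\]
Add these, divide by $r+s$, and use $r+s\ge2\sqrt{rs}$ to obtain
\begin{equation}\label{eq:radial}
\delta\le\frac{a^2}2+a\eps,\qquad\text{where }a=\eta\sqrt{\frac n{rs}}.
\end{equation}
On the other hand, both $s\sin\vartheta$ and $r\sin\vartheta$ are at least
$\eta\sqrt n(1-\eps)$. Taking their geometric mean shows $a\le\sin\vartheta/(1-\eps)$.
Since $(1-\eps)^{-2}\le1+6\eps$, inequality \eqref{eq:radial} yields
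\[
\delta\le\tfrac12\sin^2\vartheta+3\eps\sin^2\vartheta+2\eps\sin\vartheta
\le\tfrac12\sin^2\vartheta+5\eps\sin\vartheta.
\]
Now $\sin^2\vartheta=2\delta-\delta^2$, so the terms linear in $\delta$ cancel. What remains
is $\delta^2/2\le5\eps\sqrt{2\delta}$, which gives the claim.
\end{proof}

\begin{theorem}[Lower bound for every logconcave target]\label{thm:main}
For $d\ge3$, every logconcave density on $\R^d$ and every $\eta>0$, Algorithm~\ref{alg}
satisfies
\[
\min(\trel,\tmix)\ge c\,d^{1/3}.
\]
The same holds with any fixed preconditioner, and when $\eta$ is drawn independently from
a fixed distribution at each iteration.
\end{theorem}

\begin{proof}
Translate so that the origin minimizes $z\mapsto\E_{\pis}\norm{x-z}$. Differentiating shows
$\E_{\pis}\hat x=0$.

We bound $\int Z^{2/3}dM$. Under $\Gamma$ and given $x$, the variable $\ip v{\hat x}$ is
standard Gaussian. The variable $Y=\norm y\sin\vartheta/\eta$ is the norm of a Gaussian
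vector with identity covariance in the $n$-dimensional space $x^\perp$. Thus $\E Y^2\ge n$,
and $\Var Y\le1$ by the Gaussian Poincar\'e inequality. It follows that
$\E Y\ge\sqrt n-1$ and $\E(\sqrt n-Y)_+\le2$. Subadditivity of $t^{2/3}$, the domination
$M\le\Gamma$, and Theorem~\ref{thm:radial} give
\[
\int Z^{2/3}dM\le\int(\eta w(x))_+^{2/3}dM+\E_\Gamma|\ip v{\hat x}|^{2/3}
+\E_\Gamma(\sqrt n-Y)_+^{2/3}\le12.
\]
By symmetry, $\int Z_*^{2/3}dM\le24$. Lemma~\ref{lem:angle} now implies
\begin{equation}\label{eq:dirangle}
\dir(\hat x)=\int(1-\cos\vartheta)\,dM\le24\cdot15^{2/3}\,n^{-1/3}\le150\,(d-1)^{-1/3},
\end{equation}
and Lemma~\ref{lem:convert}(1) finishes the proof.

Preconditioned MALA is Algorithm~\ref{alg} run on a linear image of the target, which is
again logconcave. With a random step size the chain is reversible, and its Dirichlet form
is an average of forms satisfying \eqref{eq:dirangle} with the same origin.
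\end{proof}

\subsection{Logsmooth targets}

\begin{theorem}[Acceptance rate]\label{thm:accept}
Let $f\in C^2$ be convex and $L$-smooth. For every $\eta>0$,
\[
\alpha\le\exp\left(-10^{-4}\min(\eta^2,1/L)^3\,\tr J^3\right).
\]
\end{theorem}

\begin{proof}
Rescaling space by $\eta$ makes the step size $1$ and multiplies $L$ and $J$ by $\eta^2$.
So assume $\eta=1$, and replace $L$ by $\max(L,1)$. Put
\[
A=J/L\preceq I,\qquad G=\nabla f/\sqrt L,\qquad \tau^2=\tr A^3>0.
\]
Suppose for contradiction that $K\le10^{-4}\tau^2$. Let $m^2=\Ea\norm{AG(y)}^2$. The
variables $x$ and $y$ have the same law under $\Ea$, so Lemma~\ref{lem:moments} gives
\begin{equation}\label{eq:m}
0.98\,\tau\le m\le1.02\,\tau,\qquad \big(\Ea\norm{A^{3/2}v}^2\big)^{1/2}\le1.02\,\tau.
\end{equation}

\emph{Three approximate identities.} For $j=1,2$, the field $V_j=A^j\nabla f/L$ is
$1$-Lipschitz. Write $H=\nabla^2f/L$. Convexity and smoothness give $0\preceq H^2\preceq H$,
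and so
\[
L\norm{V_j}^2\le\norm{AG}^2=\ip{\nabla f}{V_2},\qquad
\norm{\nabla V_j}_F^2=\tr(A^jH^2A^j)\le\tr(A^2H)=\dv V_2.
\]
Set $D=\Ea\dv V_2(y)$ and $R=100K+\frac1{100}(\frac12m^2+D)$. We claim that
\begin{align}
|\Ea\dv V_j(y)-\Ea\ip{\nabla f(y)}{V_j(y)}|&\le R,\label{eq:a}\\
|\Ea\dv V_j(y)-\Ea\ip v{V_j(y)}|&\le R,\label{eq:b}\\
|\Ea\ip u{V_j(y)}|=|\Ea\ip v{V_j(x)}|&\le R.\label{eq:c}
\end{align}
Each follows from \eqref{eq:jensen} and an exponential moment bound at $t=\pm1/100$. For
\eqref{eq:a}, apply Lemma~\ref{lem:ibp} to $x\sim\pis$, then exchange $x$ and $y$. For
\eqref{eq:b}, apply it to $y\sim\prop_x$ given $x$; the potential of $\prop_x$ is
$1$-smooth, hence $L$-smooth, and its gradient at $y$ is $v$. In \eqref{eq:c} the equality
is symmetry, and the bound uses
$\E_\Gamma\exp(t\ip v{V_j(x)}-\frac{t^2}2\norm{V_j(x)}^2)=1$.

Inequality \eqref{eq:a} with $j=2$ says $D\le m^2+R$. Substituting into the definition of
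$R$ gives $R\le0.01\tau^2+0.015m^2+0.01R$, and therefore $R\le0.03\tau^2$.

\emph{The gradient changes little.} Let $Q=\Ea\norm{A^{1/2}(G(y)-G(x))}^2$. By the
definition of $u$,
\[
\nabla f(y)-u-v=\tfrac12(\nabla f(y)-\nabla f(x)).
\]
Symmetry, followed by \eqref{eq:a}--\eqref{eq:c} with $j=1$, gives
\[
\frac Q4=\frac12\Ea\ip{\nabla f(y)-\nabla f(x)}{V_1(y)}
=\Ea\ip{\nabla f(y)-u-v}{V_1(y)}\le3R.
\]
Hence $Q\le0.36\tau^2$.

\emph{The gradient must change.} By \eqref{eq:a}--\eqref{eq:c} with $j=2$,
\[
\Ea\ip v{V_2(y)-V_2(x)}\ge m^2-3R\ge0.87\tau^2.
\]
The left side equals $L^{-1/2}\,\Ea\ip{A^{3/2}v}{A^{1/2}(G(y)-G(x))}$. By Cauchy--Schwarz,
\eqref{eq:m} and $L\ge1$, it is at most $1.02\tau\sqrt Q\le0.62\tau^2$. This is a
contradiction.
\end{proof}

\begin{theorem}[Lower bound for every logsmooth target]\label{thm:smooth}
Let $f\in C^2$ be convex and $L$-smooth. If $\eta^2L\le4$, then
\[
\min(\trel,\tmix)\ge c\op\Sigma\norm J_3\ge c\op\Sigma\norm{\Sigma^{-1}}_3.
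\]
If $\eta^2L>4$, then $\min(\trel,\tmix)\ge c\exp(10^{-4}\tr J^3/L^3)$.
\end{theorem}

\begin{proof}
The last claim is Theorem~\ref{thm:accept} with Lemma~\ref{lem:convert}(3). Suppose
$\eta^2L\le4$. Let $F(x)=\ip\theta x$, where $\theta$ is a top unit eigenvector of
$\Sigma$. By \eqref{eq:move} and Lemma~\ref{lem:moments} with $B=\theta^\top$,
\[
\big(\Ea\ip\theta{y-x}^2\big)^{1/2}
\le\Big(\eta+\frac{\eta^2}2\sqrt L\Big)(1+\sqrt{2K})\le2\eta(1+\sqrt{2K}).
\]
Theorem~\ref{thm:accept} gives $\eta^2\le4\min(\eta^2,1/L)\le CK^{1/3}/\norm J_3$. Thus
\[
\dir(F)\le2e^{-K}\eta^2(1+\sqrt{2K})^2
\le\frac{Ce^{-K}K^{1/3}(1+K)}{\norm J_3}\le\frac C{\norm J_3}.
\]
Now apply Lemma~\ref{lem:convert}(2), and recall $J\succeq\Sigma^{-1}$.
\end{proof}

\section{Tightness}\label{sec:tight}

The next two propositions, proved in Appendix~\ref{app:accept}, match our lower bounds.
To attain Theorem~\ref{thm:main} for the spectral gap we need a target on which proposals
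are accepted from everywhere. Gaussians are unsuitable, because they reject too often near
the mode \cite{LST21}.

\begin{proposition}\label{prop:ball}
Let $d\ge3$ and $f(x)=\frac12d^{1/3}(\norm x-\sqrt d)_+^2$. For $\eta^2=\eps d^{-1/3}$,
with $\eps$ a small universal constant, both $\trel$ and $\tmix$ are at most $Cd^{1/3}$.
\end{proposition}

\begin{proposition}\label{prop:gauss}
Let $\pis=\Nor(0,\Sigma)$, so that $J=\Sigma^{-1}$, and put
$T_\Sigma=\op\Sigma\norm{\Sigma^{-1}}_3$. For every $\eta$ we have
$\alpha\ge\frac12\exp(-\eta^6\tr J^3/32)$. For some $\eta$ with $\eta^2\op J\le1$ we have
$\tmix\le CT_\Sigma\log^{2/3}(2T_\Sigma)$.
\end{proposition}

Finally, we show that both hypotheses of Theorem~\ref{thm:main} are needed.

\begin{proposition}\label{prop:needed}
For all sufficiently large $d$:
\begin{enumerate}
\item There is a nonconvex $f\in C^\infty$ for which Algorithm~\ref{alg} with $\eta=1$ has
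$\tmix=1$.
\item There is an $f\in C^\infty$ with $I\preceq\nabla^2f\preceq CI$ for which Metropolized
Hamiltonian Monte Carlo with two leapfrog steps of size $1$ has $\tmix\le3$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\gamma=\Nor(0,I)$.

(1) Fix a small $\eps>0$. Take a $1$-periodic $\omega\in C^\infty$ with $\omega'=1$ outside
an interval of length $\eps/2$ in each period. Let
$f(x)=\frac12\norm x^2+\frac1m\omega(\frac m2\norm x^2)$. For large $m$ we have
$|f(x)-\frac12\norm x^2|\le\eps$ everywhere, and $\nabla f(x)=2x$ on a set $S$ with
$\gamma(S)\ge1-\eps$. If $x,v\in S$, then $y=v$, $u=x$ and $\Delta\ham\le2\eps$. From a
$4$-warm start, one iteration therefore returns $v$ with probability $1-O(\eps)$. The law
$\gamma$ of $v$ is within $O(\eps)$ of $\pis$.

(2) Fix a nondecreasing $\chi\in C^\infty$ equal to $1$ on $[0,1.1]$ and to $6/5$ on
$[1.2,\infty)$. Define $f$ by $f(0)=0$ and $\nabla f(x)=\chi(t)x$, where $t=\norm x^2/d$.
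The Hessian has eigenvalues $\chi(t)$ and $\chi(t)+2t\chi'(t)$, which lie in $[1,C]$. Also
$f(x)\ge\frac12\norm x^2$, with equality for $t\le1.1$. Hence $\pis\le(1+e^{-cd})\gamma$.

For independent $x,v\sim\gamma$, set $x'=\frac12x+v$ and $x''=-\frac35x+\frac45v$. These
have covariances $\frac54I$ and $I$. With probability $1-e^{-cd}$ we have
$\norm x^2,\norm{x''}^2\le1.1d$ and $\norm{x'}^2\ge1.2d$. On this event the gradients at
$x,x',x''$ are $x,\frac65x',x''$. The two leapfrog steps then visit $x'$ and $x''$, and end
with velocity $-\frac45x-\frac35v$. This is a rotation of $(x,v)$, so energy is conserved
and the move is accepted.

A $4$-warm start is at most $5\gamma$, and the autoregression $x\mapsto-\frac35x+\frac45v$
preserves this bound. The algorithm thus agrees with the autoregression for three
iterations, except with probability $15e^{-cd}$. The autoregression contracts mean-zero
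functions in $L^2(\gamma)$ by $3/5$, and the initial $\chi^2$ divergence is at most $4$.
After three iterations its distance from $\gamma$ is at most $(3/5)^3<1/4$.
\end{proof}

\appendix

\section{Mixing time proofs}\label{app:mixing}

\subsection{Lower bounds from Dirichlet forms}

\begin{proof}[Proof of Lemma~\ref{lem:convert}]
For $\trel$, test the spectral gap on the coordinates of $\hat x$ (whose variances sum to
$1$), on $F$, and on the indicator of a set of measure $1/2$, respectively.

Now let $k=\tmix<\infty$, let $N$ be the corresponding random time, and start the chain
from $\pis$. The spectral theorem and the inequality $1-\lambda^j\le j(1-\lambda)$ on
$[-1,1]$ give, for every square-integrable $F$,
\begin{equation}\label{eq:kstep}
\E\norm{F(x_N)-F(x_0)}^2\le2k\,\dir(F).
\end{equation}
Let $q(S)$ be the probability that exactly one of $x_0,x_N$ lies in $S$. Then
\begin{equation}\label{eq:sep}
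q(S)\ge1/8\qquad\text{whenever }1/4\le\pis(S)\le3/4.
\end{equation}
Indeed, passing to the complement, assume $\pis(S)\le1/2$. The distribution $\pis$
conditioned on $S$ is $4$-warm, so $\Pr[x_N\notin S\mid x_0\in S]\ge1/4$. By reversibility,
$q(S)\ge2\pis(S)/4$.

(1) We round with a random hyperplane, as in \cite{GW95}. Let $S=\{x:\ip\zeta x\ge0\}$ for a
standard Gaussian $\zeta$. It separates two points at angle $\vartheta$ with probability
$\vartheta/\pi$. For independent $x,x'\sim\pis$, we get
\[
\E_\zeta(2\pis(S)-1)^2=\tfrac2\pi\,\E\arcsin\ip{\hat x}{\hat x'}\le0.22,
\]
because $|\frac2\pi\arcsin t-t|\le0.22$ on $[-1,1]$ and $\E\ip{\hat x}{\hat x'}=0$. By
Markov's inequality, \eqref{eq:sep} applies with probability at least $0.12$. Two unit
vectors at angle $\vartheta$ are at distance at least $2\vartheta/\pi$, so
\eqref{eq:kstep} gives
\[
\frac{0.12}8\le\E_\zeta\,q(S)\le\frac12\E\norm{\hat x_N-\hat x_0}
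\le\frac12\sqrt{2k\,\dir(\hat x)}.
\]

(2) Let $\sigma^2=\Var_{\pis}F$. The law of $F$ is logconcave, so its density is at most
$1/\sigma$ \cite[Lemma 5.5]{LV07}. Let $m$ be its median and $S=\{F\le m\}$. Then
\[
\frac18\le q(S)\le\Pr\Big[|F(x_0)-m|\le\frac\sigma{32}\Big]
+\Pr\Big[|F(x_N)-F(x_0)|\ge\frac\sigma{32}\Big]
\le\frac1{16}+\frac{2048\,k\,\dir(F)}{\sigma^2}.
\]

(3) For a set of measure $1/2$, we have $1/8\le q(S)\le k\alpha$.
\end{proof}

\subsection{Upper bounds from conductance}

Say that $\pis$ has isoperimetric constant at least $\psi$ if every measurable partition
$S_1,S_2,S_3$ of $\R^d$ satisfies
\[
\pis(S_3)\ge\psi\,\mathrm{dist}(S_1,S_2)\min(\pis(S_1),\pis(S_2)).
\]
The following overlap argument is standard \cite{DCWY18,LST20}.

\begin{lemma}\label{lem:cond}
Let $f$ be convex and $L$-smooth with $\eta^2L\le1$. Let $\pis$ have isoperimetric constant
at least $\psi$, where $\eta\psi\le1$. Suppose the acceptance probability from each point of
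a set $\Omega$ is at least $7/8$. If $\pis(\Omega^c)\le\eta\psi/64$, then
$\tmix\le C(\eta\psi)^{-2}$. If $\pis(\Omega^c)=0$, the same bound holds for $\trel$.
\end{lemma}

\begin{proof}
The map $x\mapsto x-\frac{\eta^2}2\nabla f(x)$ is $1$-Lipschitz. For $\norm{x-x'}\le\eta$,
Pinsker's inequality gives $\norm{\prop_x-\prop_{x'}}_{\mathrm{TV}}\le1/2$. If also
$x,x'\in\Omega$, then $\norm{\tran_x-\tran_{x'}}_{\mathrm{TV}}\le3/4$.

Given $S$ with $\pis(S)\le1/2$, set
\[
S_1=\{x\in S\cap\Omega:\tran_x(S^c)<\tfrac18\},\qquad
S_2=\{x\in S^c\cap\Omega:\tran_x(S)<\tfrac18\},
\]
and let $S_3$ be the remainder. Then $\mathrm{dist}(S_1,S_2)\ge\eta$. If one of $S_1,S_2$ has
measure below $\pis(S)/2$, then $\pis(S_3)\ge\pis(S)/2$. Otherwise isoperimetry applies. In
both cases $\pis(S_3)\ge\eta\psi\pis(S)/2$. By reversibility,
\[
\int_S\tran_x(S^c)\,d\pis\ge\frac{\pis(S_3\cap\Omega)}{16}
\ge\frac{\eta\psi}{32}\big(\pis(S)-s\big),\qquad s=\frac{2\pis(\Omega^c)}{\eta\psi}.
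\]
If $s=0$, Cheeger's inequality \cite{LS88} bounds the gap below by $c(\eta\psi)^2$. If
$s\le1/32$, the lazy chain has $\frac1{32}$-conductance $\Phi\ge\eta\psi/64$. By
\cite[Corollary 1.6]{LS93}, its distance from $\pis$ after $k$ steps from a $4$-warm start
is at most $\frac4{32}+4\exp(-k\Phi^2/2)$.
\end{proof}

\section{Acceptance probability bounds}\label{app:accept}

Expanding $\norm u^2-\norm v^2=\ip{u+v}{u-v}$ by means of \eqref{eq:move} gives
\begin{equation}\label{eq:energy}
\Delta\ham=f(y)-f(x)-\tfrac12\ip{\nabla f(x)+\nabla f(y)}{y-x}
+\tfrac{\eta^2}8\big(\norm{\nabla f(y)}^2-\norm{\nabla f(x)}^2\big).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:ball}]
Let $L=d^{1/3}$ and $\phi(r)=\frac L2(r-\sqrt d)_+^2$. Then $f(x)=\phi(\norm x)$ is convex and
$L$-smooth, and $\eta^2L=\eps$. The identity $\E_{\pis}\ip x{\nabla f(x)}=d$ gives
$\E_{\pis}(\norm x-\sqrt d)_+^2\le d/L$, so $\E_{\pis}\norm x^2\le4d$. A spherically symmetric
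logconcave measure has Poincar\'e constant at most $C\E\norm x^2/d$ \cite{Bob03}. A logconcave
measure with Poincar\'e constant $C_P$ has isoperimetric constant at least $c/\sqrt{C_P}$
\cite{Led04}. So we may take $\psi=c$. By Lemma~\ref{lem:cond}, it suffices to show that the
acceptance probability is at least $7/8$ from every $x\ne0$.

Use the notation
\[
r=\norm x,\quad s=\norm y,\quad p=\phi'(r),\quad q=\phi'(s),\quad b=q-p,\quad
v_1=\ip v{\hat x},\quad\delta=1-\cos\vartheta.
\]
Also let $D=\phi(r)-\phi(s)+q(s-r)$. Convexity and smoothness give $D\ge b^2/(2L)$. The
radial part of \eqref{eq:move} reads
\begin{equation}\label{eq:sdelta}
s\delta=s-r+\tfrac{\eta^2}2p-\eta v_1.
\end{equation}
We have $\ip{\nabla f(x)+\nabla f(y)}{y-x}=(p+q)(s-r)+bs\delta-\delta q(s-r)$. Substituting
this and \eqref{eq:sdelta} into \eqref{eq:energy} yields
\begin{equation}\label{eq:ballenergy}
\Delta\ham=-D+\tfrac\eta2bv_1+\tfrac{\eta^2}8b^2+\tfrac12\delta q(s-r).
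\end{equation}
With probability at least $15/16$, we have $v_1^2\le32$ and $\norm v^2\le32d$. Assume this
event. The two middle terms of \eqref{eq:ballenergy} then sum to at most
$C\sqrt{\eps D}+\eps D$.

The last term is positive only if $s>\max(r,\sqrt d)$, so suppose this. If $r\ge\sqrt d$,
then $b=L(s-r)$ and $D=b(s-r)/2$. If $r<\sqrt d$, then $p=0$ and
$D=q(s-r)-\phi(s)\ge b(s-r)/2$. In both cases,
\begin{equation}\label{eq:last}
\tfrac12\delta q(s-r)\le\delta D+\frac{\delta p\,b}{2L}.
\end{equation}
The drift is radial, so $s\sin\vartheta\le\eta\norm v$, and hence
$\sin\vartheta\le\sqrt{32}\,\eta$. Since $\eta^2p/2\le r$, we also have
$s\cos\vartheta\ge\eta v_1$, and hence $\cos\vartheta\ge-\sqrt{32}\,\eta$. When $64\eps<1$,
these two bounds force $\cos\vartheta>0$. Therefore
\[
\delta\le\sin^2\vartheta\le32\eta^2d/s^2\le32\eta^2\le32\eps.
\]
Because $s>r$, equation \eqref{eq:sdelta} gives
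$\frac{\eta^2}2p\le s\delta+\eta v_1\le32\eta^2\sqrt d+6\eta$. Our choice of $L$ makes
$\eta^2\sqrt d=\eps\sqrt L$, so $\delta p\le32\eta^2p\le C\sqrt{\eps L}$. The right side of
\eqref{eq:last} is thus at most $C\eps D+C\sqrt{\eps D}$.

Altogether, $\Delta\ham\le-(1-C\eps)D+C\sqrt{\eps D}\le C\eps$ for small $\eps$. The
acceptance probability is at least $\frac{15}{16}e^{-C\eps}\ge\frac78$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
For a quadratic, \eqref{eq:energy} reduces to its last term, as observed in \cite{LST20}.
Diagonalize $J$, with eigenvalues $\lambda_i$, and put $\beta_i=\eta\sqrt{\lambda_i}$. Under
$\Gamma$,
\[
\Delta\ham=\sum_i\frac{\beta_i^2}8\big((z_i')^2-z_i^2\big),\qquad
z_i'=\Big(1-\frac{\beta_i^2}2\Big)z_i+\beta_iv_i,
\]
where the $z_i$ and $v_i$ are independent standard Gaussians. Let
$\tau^2=\sum_i\beta_i^6=\eta^6\tr J^3$. Since $\E(z_i')^2=1+\beta_i^4/4$, we have
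$\E\Delta\ham=\tau^2/32$. This mean is the relative entropy of $\Gamma$ with respect to its
reflection. The Bretagnolle--Huber inequality
$\int\min(P,P')\ge\frac12e^{-\mathrm{KL}(P\|P')}$ gives the first claim.

Now suppose $\tau\le1$, so that $\eta^2\op J\le1$. In $L^4$, the norm of $z_i'-z_i$ is at most
$C\beta_i$ and that of $z_i'+z_i$ is at most $C$. The $i$th summand therefore has variance at
most $C\beta_i^6$, and $\norm{\Delta\ham}_{L^2}\le C\tau$. Gaussian hypercontractivity for
polynomials of degree two gives $\norm{\Delta\ham}_{L^p}\le Cp\tau$ for $p\ge2$.

Let $\Omega$ be the set where the rejection probability is at most $1/8$. That probability is
bounded by $\E_v|\Delta\ham|$, so $\pis(\Omega^c)\le(Cp\tau)^p$. Choose $\eta$ so that
$\tau=c/p$, with $c$ small enough that $\pis(\Omega^c)\le e^{-p}$. Gaussian isoperimetry
allows $\psi=c\op\Sigma^{-1/2}$, and then
\[
1\ge(\eta\psi)^2\ge c\,p^{-2/3}/T_\Sigma.
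\]
For $p=C\log(2T_\Sigma)$ with $C$ large, we get $e^{-p}\le\eta\psi/64$.
Lemma~\ref{lem:cond} completes the proof.
\end{proof}

\end{document}
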